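# A Sufficient Descent Method with One Stored Residual Attains the Optimal Rate for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

We study equations $F(x)=0$, where $F$ is monotone and $L$-Lipschitz and has a zero at distance $R$ from the starting point. Methods that combine a few recent residuals with bounded coefficients need order $(LR/\epsilon)^2$ steps to reach $\|F\|\le\epsilon$. The known optimal methods move along an anchor, a momentum vector or an average. We show that it suffices to keep one old residual, unmodified, in the sufficient descent direction of an extragradient scheme.

If the first trial steplength is at least of order $1/L$, a random storage rule gives the optimal complexity $O(LR/\epsilon)$ in expectation. A deterministic rule gives the same order. It uses one further vector, which enters a scalar test but never a step. If a stored residual may serve for at most $m$ iterations, the complexity is $O(LR/\epsilon+(LR/\epsilon)^2/m)$. This order is the best possible among methods with delay $O(m)$ and bounded coefficients, even signed and adaptive ones.

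## 1. Introduction

We consider the system of nonlinear equations

$$F(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous with constant $L$. The vector $F(x_k)$ is called the residual at $x_k$ and is abbreviated to $F_k$. No Jacobian is available, and $R$ denotes the distance from $x_0$ to the solution set. Problem (1.1) covers smooth convex-concave saddle point problems and fixed point problems for nonexpansive maps.

Many derivative-free methods for (1.1) go to a trial point along a direction $d_k$ and then make a correction with the residual found there [1, 2]. The direction is commonly required to satisfy a sufficient descent condition such as

$$F_k^\top d_k=-\|F_k\|^2. \tag{1.2}$$

In the context of minimization, An et al. [3] observed that this condition holds for

$$d_k=-F_k+\lambda_k\left(I-\frac{F_kF_k^\top}{\|F_k\|^2}\right)\overline d_k, \tag{1.3}$$

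whatever $\lambda_k$ and $\overline d_k$ are. Conjugate gradient methods take the previous direction as $\overline d_k$. Zhang, Xiao and Zhou [4] took the previous gradient instead, so that no accumulated vector enters the step. They asked for better directions that retain (1.2), and they pointed to nonlinear equations as an application. This raises a basic question: can a method whose steps combine only two unmodified residuals be as fast as the best method of any kind?

The known results suggest that it cannot. For the extragradient method [5] and the optimistic method [6], the residual decreases like $LR/\sqrt k$ [7, 8]. Golowich et al. [9] proved that this order cannot be improved in a broad class of stationary methods with finite memory.

The optimal order for deterministic methods in high dimension is $LR/k$ [10]. It has been reached, exactly or up to a logarithm, by pulling the iterates toward an anchor [10–12], by momentum [13], and by subtracting a running combination of all past residuals [14]. Very recently, Wu et al. [15] came close to the optimal order by steplength schedules alone, but only for biaffine problems. They left the general monotone case open.

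In this paper, we answer the above question affirmatively for problem (1.1). We choose $\overline d_k$ in (1.3) to be an *old* residual, which is kept until the residual norm has fallen by a fixed factor. The steplengths come from a backtracking line search, and neither $L$, $R$ nor the accuracy $\epsilon$ is an input. For a first trial steplength at least of order $1/L$, we prove the following.

1. Accuracy $\epsilon$ is reached, and never lost again, within $O(LR/\epsilon)$ iterations. This holds in expectation when coin tosses decide which residual is stored. It holds deterministically when one auxiliary vector is used for that decision.
2. Under an error bound with modulus $\mu$, the complexity is $O((L/\mu)\log(1/\epsilon))$. This holds in expectation for the random rule, and deterministically when residuals are stored without any test.
3. If a residual may be kept for only $m$ iterations, the bound in item 1 becomes $O(LR/\epsilon+(LR/\epsilon)^2/m)$. A matching lower bound holds for all methods with delay $O(m)$ whose coefficients at each step have absolute sum $O(1/L)$.

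The orders in items 1 and 2 are familiar from anchored and restarted methods [10, 11, 16]. What is new, to our knowledge, is that a single stale residual produces them, and that its age determines the complexity.

Several ingredients are borrowed. The monotonicity of the extragradient residual is due to [7, 8]. Subtracting a multiple of an old residual is the idea of the Newton homotopy [17], and it can be viewed as a one-sample analogue of the dual anchor of [14]. For affine $F$ it is closely related to Lookahead averaging [18]. The random rule resembles the snapshot rule of [19], and the deterministic rule uses a regret argument in the spirit of Blackwell [20].

The rest of the paper is arranged as follows. Section 2 introduces the direction. Section 3 states the algorithm and proves the upper bounds, Section 4 proves the lower bound, and Section 5 contains some remarks. All norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line.

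## 2. New Search Direction

Let $v$ be either zero or a residual computed earlier. We define

$$d_k=-F_k+\lambda_k\left(I-\frac{F_kF_k^\top}{\|F_k\|^2}\right)v,\qquad \lambda_k=\frac1{2\nu_k},\qquad \nu_k=1-\frac{F_k^\top v}{2\|F_k\|^2}. \tag{2.1}$$

This is a special case of (1.3), so (1.2) holds. Introduce the shifted map

$$G(x)=F(x)-\tfrac12v. \tag{2.2}$$

Splitting $G(x_k)$ into its components along $F_k$ and orthogonal to $F_k$, we get

$$\nu_kd_k=-G(x_k). \tag{2.3}$$

If $v=0$, then $\nu_k=1$ and $d_k=-F_k$. Otherwise, our algorithm will guarantee that

$$\|F_k-v\|^2\le\tfrac13\|F_k\|^2. \tag{2.4}$$

Since $\nu_k=\frac12+F_k^\top(F_k-v)/(2\|F_k\|^2)$, this gives $1/5\le\nu_k\le4/5$. The projections of $v$ and $v-F_k$ in (2.1) coincide, so it also gives $\|d_k\|\le2\|F_k\|$. Hence the direction is well defined and its angle with $-F_k$ is uniformly acute.

For $v=F_{k-1}$, the vector (2.3) is proportional to the optimistic direction $-(2F_k-F_{k-1})$. The advantage of freezing $v$ is that $G$ is then a fixed monotone map, whose norm the extragradient method does not increase. Moreover,

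$$2\|G(x)\|^2+\tfrac12\|v\|^2=\|F(x)\|^2+\|F(x)-v\|^2. \tag{2.5}$$

Thus the residual can move far from $v$ only by becoming smaller. As long as it stays near $v$, the iterates drift steadily along $-v$, and monotonicity limits the length of this drift. The next section makes these two observations precise.

## 3. Sufficient Descent Method

One iteration has the form

$$y_k=x_k+\eta_k\nu_kd_k=x_k-\eta_kG(x_k),\qquad x_{k+1}=y_k+\eta_k\big(F_k-F(y_k)\big)=x_k-\eta_kG(y_k). \tag{3.1}$$

Each of its two moves combines at most two residuals. The steplength $\eta_k$ is the first of $\eta_{k-1},\eta_{k-1}/2,\eta_{k-1}/4,\ldots$ for which

$$\|F(y_k)-F_k\|\le\tfrac14\|G(x_k)\|,\qquad \|F_{k+1}-F(y_k)\|\le\tfrac14\|F(y_k)-F_k\|. \tag{3.2}$$

The iterations are grouped into cycles. A cycle begins with *waiting* iterations, in which $v=0$. Once a storage rule has accepted a residual, the cycle continues with at most $\ell$ *holding* iterations, in which $v$ is that residual.

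*Algorithm 3.1.*

*Step 1.* Choose $x_0\in\mathbb R^n$, $\beta>0$ and $m\in\{1,2,\ldots\}\cup\{\infty\}$. Set $\eta_{-1}:=\beta$ and $k:=0$.

*Step 2.* If $F_k=0$, stop. Otherwise, start a cycle with $\Lambda:=\|F_k\|$ and $v:=0$.

*Step 3.* Compute $\eta_k$, $y_k$ and $x_{k+1}$ by (3.1) and (3.2).

*Step 4.* If no residual has been stored in this cycle, apply the storage rule. If it accepts, set $v:=F(y_k)$.

*Step 5.* Set $k:=k+1$. If $\|F_k\|^2<\frac34\Lambda^2$, call the cycle *successful* and go to Step 2. If not, and $\ell$ holding iterations have been performed, call it *unsuccessful* and go to Step 2. Otherwise, go to Step 3.

We consider three storage rules.

*Rule A (immediate).* Let $\ell=m$, and always accept.

*Rule B (tested).* Let $\ell=m$ and $\gamma=1/400$. Maintain a vector $w$ through all cycles, starting from $w=x_0$. Let $s_k$ be the sum of the steplengths in the current cycle, including $\eta_k$. Accept if

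$$F(y_k)^\top(y_k-w)\le\gamma s_k\Lambda^2. \tag{3.3}$$

After a rejection, set $w:=w+\gamma\eta_kF(y_k)$. After a holding iteration, set $w:=w-\frac\gamma2\eta_kv$.

*Rule C (random).* Accept with probability $1/\ell$, using a fresh coin. Take $\ell=1$ in the first cycle and after each successful cycle. After an unsuccessful cycle, replace $\ell$ by $\min\{2\ell,m\}$.

Our analysis rests on two assumptions, which are in force throughout this section.

*Assumption 3.2.* The solution set $X^*$ of (1.1) is nonempty, and $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

*Assumption 3.3.* There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Both tests in (3.2) are passed when $\eta_k\le1/(4L)$. Therefore

$$\eta_{k-1}\ge\eta_k\ge1/\overline L,\qquad\text{where }\overline L=\max\{8L,1/\beta\}. \tag{3.4}$$

Each trial steplength costs two evaluations of $F$, and at most $\log_2(\beta\overline L)$ trials fail during the whole run.

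The first lemma collects two known properties of an extragradient step [5, 7, 8].

**Lemma 3.4.** *At every iteration, with the map $G$ used in that iteration and for every $p\in\mathbb R^n$,*

$$\|G(x_{k+1})\|^2\le\|G(x_k)\|^2-\tfrac{15}{16}\|F(y_k)-F_k\|^2, \tag{3.5}$$

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\eta_kG(y_k)^\top(y_k-p)-\tfrac{15}{16}\eta_k^2\|G(x_k)\|^2. \tag{3.6}$$

*Proof.* We have the identity

$$\|G(x_{k+1})\|^2-\|G(x_k)\|^2=\|F_{k+1}-F(y_k)\|^2-\|F_k-F(y_k)\|^2+2(F_{k+1}-F_k)^\top G(y_k).$$

The last term is nonpositive by monotonicity, since $x_{k+1}-x_k=-\eta_kG(y_k)$. The second test in (3.2) now gives (3.5). Next, (3.1) yields

$$\|x_{k+1}-p\|^2=\|x_k-p\|^2-2\eta_kG(y_k)^\top(y_k-p)-\eta_k^2\|G(x_k)\|^2+\eta_k^2\|F(y_k)-F_k\|^2,$$

and the first test gives (3.6). □

**Lemma 3.5.** *All iterates $x_k$ of a cycle, including its endpoint, satisfy $\|F_k\|\le\Lambda$. At every holding iteration, (2.4) holds and*

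$$\|v\|\le\tfrac54\Lambda,\qquad v^\top G(y_k)\ge\tfrac18\Lambda^2. \tag{3.7}$$

*Proof.* In waiting iterations $G=F$, so $\|F_k\|$ is nonincreasing by (3.5). Suppose that $v=F(y_\tau)$ is stored. The first test in (3.2) gives $\|v\|\le\frac54\|F_\tau\|\le\frac54\Lambda$. The second test and (3.5) give

$$\|F_{\tau+1}\|^2+\|F_{\tau+1}-v\|^2\le\|F_\tau\|^2\le\Lambda^2.$$

In holding iterations $G$ is fixed and $\|G(x_k)\|$ is nonincreasing. By (2.5), all iterates of the cycle with $k>\tau$ satisfy

$$\|F_k\|^2+\|F_k-v\|^2=2\|G(x_k)\|^2+\tfrac12\|v\|^2\le\Lambda^2. \tag{3.8}$$

This proves the first assertion.

At the start of a holding iteration, we also have $\|F_k\|^2\ge\frac34\Lambda^2$ by Step 5. Hence (2.4) follows from (3.8). The left side of (3.8) equals $2\|F_k\|^2-2v^\top G(x_k)$, so $v^\top G(x_k)\ge\Lambda^2/4$. The middle expression is at least $2\|v\|\|G(x_k)\|$, so $\|v\|\|G(x_k)\|\le\Lambda^2/2$. Consequently, by (3.2),

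$$v^\top G(y_k)\ge v^\top G(x_k)-\tfrac14\|v\|\|G(x_k)\|\ge\tfrac18\Lambda^2.\qquad\square$$

Fix $x^*\in X^*$ and put

$$\delta_k=F(y_k)^\top(y_k-x^*)\ge0.$$

The following inequality is the core of the analysis. It shows that the gain from holding a residual is *quadratic* in the holding time.

**Lemma 3.6.** *Consider a cycle, or an initial part of one, leading from $x_a$ to $x_c$. Let $W$ be its set of waiting iterations, and let $t$ be the sum of the steplengths of its holding iterations. Then*

$$\|x_c-x^*\|^2\le\|x_a-x^*\|^2-\sum_{k\in W}\left(2\eta_k\delta_k+\tfrac34\eta_k^2\|F_k\|^2\right)+t\delta_\tau-\frac{t^2\Lambda^2}{200}. \tag{3.9}$$

*Here $\tau$ is the iteration at which a residual is stored, and the last two terms are omitted if $t=0$.*

*Proof.* We distinguish two cases.

*Case 1.* If $t=0$, we sum (3.6) with $p=x^*$.

*Case 2.* Suppose that $t>0$. Put $z=y_\tau$, $b=\tau+1$ and $p=(z+x^*)/2$, so that $v=F(z)$. For every $y$, monotonicity gives

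$$G(y)^\top(y-p)=\tfrac12(F(y)-F(z))^\top(y-z)+\tfrac12F(y)^\top(y-x^*)-\tfrac14\delta_\tau\ge-\tfrac14\delta_\tau. \tag{3.10}$$

Summing (3.6) over the holding iterations, we obtain $\|x_c-p\|^2\le\|x_b-p\|^2+t\delta_\tau/2$. Since

$$2\|x-p\|^2=\|x-x^*\|^2+\|x-z\|^2-\tfrac12\|z-x^*\|^2,$$

this means that

$$\|x_c-x^*\|^2+\|x_c-z\|^2\le\|x_b-x^*\|^2+\|x_b-z\|^2+t\delta_\tau. \tag{3.11}$$

By (3.1) and (3.7), $v^\top(x_b-x_c)\ge t\Lambda^2/8$, and hence $\|x_b-x_c\|\ge t\Lambda/10$. It follows that

$$\|x_c-z\|^2\ge\tfrac12\|x_b-x_c\|^2-\|x_b-z\|^2\ge\frac{t^2\Lambda^2}{200}-\|x_b-z\|^2.$$

Furthermore, $\|x_b-z\|=\eta_\tau\|F_\tau-F(y_\tau)\|\le\eta_\tau\|F_\tau\|/4$. Substituting both estimates into (3.11), we get

$$\|x_c-x^*\|^2\le\|x_b-x^*\|^2+\tfrac18\eta_\tau^2\|F_\tau\|^2+t\delta_\tau-\frac{t^2\Lambda^2}{200}.$$

Finally, we add (3.6) with $p=x^*$ for $k=a,\ldots,\tau$ and use $\frac{15}{16}-\frac18\ge\frac34$. □

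The only harmful term in (3.9) is $t\delta_\tau$. Rules B and C are two ways to pay for it with the terms $2\eta_k\delta_k$ collected while waiting.

Let $\Lambda_j$ be the initial residual norm of cycle $j$, and let $n_j$ be its number of iterations. By Lemma 3.5, the sequence $\{\Lambda_j\}$ is nonincreasing. For $\epsilon>0$, define

$$K(\epsilon)=\sum_{j:\,\Lambda_j>\epsilon}n_j.$$

Then $\|F_k\|\le\epsilon$ for *all* $k\ge K(\epsilon)$. If the algorithm stops, we regard its last iterate as repeated.

We will use the following geometric sum. Suppose that $\mathcal J$ is a set of cycles with $\Lambda_j>\epsilon$, and that $\Lambda_{j'}^2\le\frac34\Lambda_j^2$ whenever $j<j'$ belong to $\mathcal J$. Then

$$\sum_{j\in\mathcal J}\Lambda_j^{-2}\le4\epsilon^{-2}. \tag{3.12}$$

In particular, this applies to the successful cycles with $\Lambda_j>\epsilon$.

**Theorem 3.7.** *Let $\{x_k\}$ be generated by Algorithm 3.1 with Rule B, and suppose that Assumptions 3.2 and 3.3 hold. Then, for every $\epsilon>0$,*

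$$K(\epsilon)\le C\left(\frac{\overline LR}{\epsilon}+\frac1m\Big(\frac{\overline LR}{\epsilon}\Big)^2\right). \tag{3.13}$$

*If $m=\infty$, then $\|F_k\|\le C\overline LR/k$ for every $k\ge1$, and $k\|F_k\|\to0$.*

*Proof.* Let $x^*$ be the solution nearest to $x_0$, and consider

$$\Phi=\|x-x^*\|^2+\gamma^{-1}\|w-x^*\|^2,$$

whose initial value is $401R^2$. We estimate its change over an initial part of a cycle by adding the changes of the second term to (3.9). There are three contributions.

First, a waiting iteration that ends in rejection contributes

$$-2\eta_kF(y_k)^\top(y_k-w)+\eta_k^2\left(\gamma\|F(y_k)\|^2-\tfrac34\|F_k\|^2\right)\le-2\gamma\eta_ks_k\Lambda^2,$$

because (3.3) fails and $\|F(y_k)\|\le\frac54\|F_k\|$. Let $s'$ be the sum of the steplengths of these iterations. As $2\eta_ks_k\ge s_k^2-(s_k-\eta_k)^2$, together they contribute at most $-\gamma(s')^2\Lambda^2$.

Second, the accepting iteration, if there is one, contributes at most

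$$-\tfrac34\eta_\tau^2\|F_\tau\|^2\le-\gamma\eta_\tau^2\Lambda^2.$$

If $s$ is the sum of all waiting steplengths, the waiting iterations therefore contribute at most $-\gamma s^2\Lambda^2/2$.

Third, the holding iterations replace the vector $w$ of the accepting test by $w-\gamma tv/2$. By (3.3), (3.7) and $1/200=2\gamma$, they contribute

$$tv^\top(y_\tau-w)+\frac\gamma4t^2\|v\|^2-2\gamma t^2\Lambda^2\le\gamma\Lambda^2\left(st-\tfrac32t^2\right).$$

Using $st\le s^2/4+t^2$, we conclude that $\Phi$ decreases by at least

$$\frac\gamma4(s^2+t^2)\Lambda^2\ge\frac\gamma8(s+t)^2\Lambda^2.$$

Since $\Phi\ge0$ and $\eta_k\ge1/\overline L$, every cycle is finite, and

$$Q:=\sum_jn_j^2\Lambda_j^2\le3200\cdot401\,\overline L^2R^2. \tag{3.14}$$

Now consider the cycles with $\Lambda_j>\epsilon$. By (3.12) and the Cauchy–Schwarz inequality, the successful ones have total length at most $2\sqrt Q/\epsilon$. An unsuccessful one has $n_j\ge m$, and hence $n_j\le n_j^2\Lambda_j^2/(m\epsilon^2)$. Thus

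$$K(\epsilon)\le\frac{2\sqrt Q}{\epsilon}+\frac Q{m\epsilon^2},$$

which proves (3.13).

Let $m=\infty$, so that every cycle is successful. Since $k<K(\epsilon)$ whenever $\epsilon<\|F_k\|$, we get $k\|F_k\|\le2\sqrt Q$. For any fixed $i$, the same argument gives

$$\epsilon K(\epsilon)\le\epsilon\sum_{j<i}n_j+2\Big(\sum_{j\ge i}n_j^2\Lambda_j^2\Big)^{1/2}.$$

By (3.14), $\epsilon K(\epsilon)\to0$ as $\epsilon\to0$. Taking $\epsilon=\|F_k\|/2$ shows that $k\|F_k\|\to0$. □

The random rule achieves the same complexity without the vector $w$.

**Theorem 3.8.** *Let $\{x_k\}$ be generated by Algorithm 3.1 with Rule C, and suppose that Assumptions 3.2 and 3.3 hold. Then, for every $\epsilon>0$,*

$$\mathbb E\,K(\epsilon)\le C\left(\frac{\overline LR}{\epsilon}+\frac1m\Big(\frac{\overline LR}{\epsilon}\Big)^2\right). \tag{3.15}$$

*Proof.* Let cycle $j$ start at iteration $a_j$, with holding limit $\ell_j$, and let $t_j$ be the sum of its holding steplengths. Write $\mathbb E_j$ for expectation conditional on the history up to its start. The expected number of waiting iterations is at most $\ell_j$, so $\mathbb E_jn_j\le2\ell_j$. Hence

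$$\mathbb E\,K(\epsilon)\le2\,\mathbb E\sum_{j:\,\Lambda_j>\epsilon}\ell_j. \tag{3.16}$$

The steplengths are nonincreasing, so $t_j\le\ell_j\eta_\tau$. Each coin is tossed after $\eta_k$ and $\delta_k$ have been determined, and it accepts with probability $1/\ell_j$. Therefore

$$\mathbb E_j[t_j\delta_\tau]\le\mathbb E_j\sum_{k\in W}\eta_k\delta_k.$$

The right side is finite, because $2\sum_{k\in W}\eta_k\delta_k\le\|x_{a_j}-x^*\|^2$ by (3.6). Taking expectations in (3.9), we find, for any $x^*\in X^*$,

$$\mathbb E_j\left[\|x_{a_{j+1}}-x^*\|^2+\left(\frac34\eta_{a_j}^2+\frac{t_j^2}{200}\right)\Lambda_j^2\right]\le\|x_{a_j}-x^*\|^2. \tag{3.17}$$

If $\ell_j=1$, then $\ell_j\le\overline L\eta_{a_j}$. If $\ell_j>1$, then cycle $j-1$ was unsuccessful, so $\ell_j\le2\ell_{j-1}\le2\overline Lt_{j-1}$. We also have $\Lambda_j\le\Lambda_{j-1}$. Summing (3.17) with $x^*$ nearest to $x_0$, we obtain

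$$\mathbb E\,Q'\le800\,\overline L^2R^2,\qquad\text{where }Q'=\sum_j\ell_j^2\Lambda_j^2. \tag{3.18}$$

It remains to estimate the sum in (3.16). Its terms with $\ell_j=m$ add up to at most $Q'/(m\epsilon^2)$.

For the other terms, divide the cycles into *runs*, with a new run beginning after each successful cycle. Within a run, these terms are $1,2,4,\ldots$, so their sum is at most twice the last of them. The cycles that supply the last terms of different runs satisfy the hypothesis of (3.12). By the Cauchy–Schwarz inequality, the terms with $\ell_j<m$ thus add up to at most $4\sqrt{Q'}/\epsilon$. Now (3.15) follows from (3.18) and Jensen's inequality. □

We next turn to problems on which the distance to $X^*$ is controlled on the level set

$$\mathcal F=\{x\in\mathbb R^n:\|F(x)\|\le\|F_0\|\}.$$

On such problems neither a test nor a coin is needed.

**Theorem 3.9.** *Suppose that Assumptions 3.2 and 3.3 hold, and let $m=\infty$ and $0<\epsilon<\|F_0\|$.*

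*(i) If $\operatorname{dist}(x,X^*)\le D$ on $\mathcal F$, then Rule A gives $K(\epsilon)\le C\overline LD/\epsilon$.*

*(ii) If $\mu\operatorname{dist}(x,X^*)\le\|F(x)\|$ on $\mathcal F$ for some $\mu>0$, then Rule A gives*

$$K(\epsilon)\le C\frac{\overline L}{\mu}\left(1+\log\frac{\|F_0\|}{\epsilon}\right), \tag{3.19}$$

*and Rule C gives the same bound for $\mathbb E\,K(\epsilon)$.*

*Proof.* All iterates $x_k$ lie in $\mathcal F$ by Lemma 3.5. Let cycle $j$ start at $x_a$. Choose $x^*$ nearest to $x_a$, and put $D_j=\|x_a-x^*\|$.

Under Rule A, we have $\tau=a$. The first test in (3.2) gives $v^\top F_a\ge0$, so

$$\delta_a=v^\top(x_a-x^*)-\eta_av^\top F_a\le\tfrac54\Lambda_jD_j.$$

By (3.9), every initial part of the cycle satisfies $(t\Lambda_j)^2\le200D_j^2+250D_jt\Lambda_j$. Hence $t\Lambda_j\le251D_j$. Since $\Lambda_j\le LD_j$, we get

$$n_j\le1+251\,\overline LD_j/\Lambda_j\le252\,\overline LD_j/\Lambda_j. \tag{3.20}$$

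Every cycle is therefore finite and successful, and $\Lambda_{j+1}\le(\sqrt3/2)\Lambda_j$. Summing (3.20) with $D_j\le D$ proves (i). Summing it with $D_j\le\Lambda_j/\mu$ proves (ii) for Rule A.

For Rule C, put $\kappa=\overline L/\mu\ge1$. An unsuccessful cycle has $t_j\ge\ell_j/\overline L$. By (3.17) and the error bound, cycle $j$ is unsuccessful with conditional probability at most $200\kappa^2/\ell_j^2$. This is less than $1/4$ when $\ell_j\ge30\kappa$.

Within a run, the limits $\ell_j<30\kappa$ add up to less than $60\kappa$. The remaining limits have expected sum at most $60\kappa\sum_{i\ge0}2^i4^{-i}=120\kappa$. A run thus has conditional expected length at most $360\kappa$. At most $C(1+\log(\|F_0\|/\epsilon))$ runs begin with a residual norm above $\epsilon$, and the claim follows. □

## 4. Lower Bound

In this section, we show that the dependence on $m$ in Theorems 3.7 and 3.8 is sharp. Consider a sequence of evaluation points satisfying

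$$u_{k+1}=u_k-\sum_{i=0}^{\min\{k,m\}}c_{ki}F(u_{k-i}),\qquad\sum_i|c_{ki}|\le\frac AL. \tag{4.1}$$

We call $m$ the delay. The coefficients may have either sign, and they may be random or chosen with full knowledge of $F$.

If $\beta=1/(8L)$, then Algorithm 3.1 never backtracks. Its points $x_0,y_0,x_1,y_1,\ldots$ then satisfy (4.1) with $A=1/4$, delay at most $2m$, and at most two nonzero coefficients per step.

As in [9], the lower bound comes from a slow rotation.

**Theorem 4.1.** *Let $A,L,R>0$, let $m\ge1$ be an integer, and let $0<\epsilon\le LR/2$. There is a monotone $L$-Lipschitz map $F:\mathbb R^2\to\mathbb R^2$, with its only zero at the origin, such that every sequence (4.1) with $\|u_0\|=R$ and $\|F(u_N)\|\le\epsilon$ satisfies*

$$N\ge\frac1{20}\left(\frac{LR}{2A\epsilon}+\frac1m\Big(\frac{LR}{2A\epsilon}\Big)^2\right). \tag{4.2}$$

*Proof.* Let $F(u)=\omega Ju$, where $J$ is the rotation by a right angle and $\omega=2\epsilon/R\le L$. Put $h=A\omega/L$. The condition $\|F(u_N)\|\le\epsilon$ means that $\|u_N\|\le R/2$.

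By induction, $\|u_k-u_0\|\le((1+h)^k-1)R$. Therefore

$$N\ge\frac{\log(3/2)}h\ge\frac2{5h}. \tag{4.3}$$

*Case 1.* If $mh>1/4$, then $1/h+1/(mh^2)<5/h$, and (4.2) follows from (4.3).

*Case 2.* Let $mh\le1/4$. We claim that $\|u_{k+1}-u_k\|\le2h\|u_k\|$ for all $k$. Suppose that this holds for the earlier indices. Then, for $i\le\min\{k,m\}$,

$$\|u_{k-i}\|\le(1-2h)^{-m}\|u_k\|\le2\|u_k\|,$$

and (4.1) gives the claim for $k$. The two estimates also give $\|u_{k-i}-u_k\|\le4mh\|u_k\|$. Since $u_k^\top Ju_k=0$, we obtain

$$u_k^\top u_{k+1}=\|u_k\|^2-\omega\sum_ic_{ki}u_k^\top J(u_{k-i}-u_k)\ge(1-4mh^2)\|u_k\|^2.$$

Consequently,

$$\|u_N\|\ge(1-4mh^2)^NR\ge(1-4mh^2N)R,$$

so $N\ge1/(8mh^2)$. Averaging this inequality with (4.3) proves (4.2). □

Fix $A\ge1/4$ and let $m\ge2$. Theorems 3.7 and 4.1 show that, for $\epsilon\le LR/2$, the worst-case complexity of the best method of the form (4.1) is

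$$\Theta\left(\frac{LR}\epsilon+\frac1m\Big(\frac{LR}\epsilon\Big)^2\right),$$

with constants depending only on $A$. Thus using all of the last $m+1$ residuals gains at most a constant factor over using two well-chosen ones.

## 5. Concluding Remarks

We have shown that the two-term direction of [4], applied to an old residual and followed by an extragradient correction, gives the optimal order of complexity for Lipschitz monotone equations. The sufficient descent condition holds at every iteration, and no anchor point, momentum vector or average enters any step. Two residuals per step is the minimum, since on the rotation of Section 4 a step along the current residual alone never reduces the distance to the solution.

Several points remain open. The constants have not been optimized, and we have not tested the method numerically. The deterministic bound in terms of $R$ uses the auxiliary vector of Rule B, and we do not know whether a deterministic rule can do without it when the level set is unbounded. Finally, Theorem 4.1 requires bounded coefficients. It leaves open whether very long steps can substitute for a long delay on nonlinear problems, as they nearly do on biaffine ones [15].
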